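\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Straggler Mitigation by Repeated Relaunch:\\ The Optimal Cost vs.\ Latency Tradeoff up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Pareto execution times of index $\alpha>1$, one well-timed relaunch of the stragglers is known to cut the expected latency of a job of $k$ tasks from order $k^{1/\alpha}$ to order $k^{1/(2\alpha)}$. We determine the least expected latency of \emph{any} adaptive policy that relaunches and replicates tasks, given a budget for the expected cost, a number of servers (at least $k$), and a limit on the simultaneous copies of a task. The formula is exact up to an additive constant that depends only on the execution time distribution. We assume free, instantaneous launches and cancellations, and iid execution times with a minimum $\lambda>0$ and a positive analytic density. Their distribution may be heavy tailed (hazard rate tending to zero), shifted exponential, or right truncated. In the first two cases, the optimal latency at the least possible cost is logarithmic in $k$. If the number of copies is not limited, any fixed extra cost per task brings it down to $\lambda\log^*k+O(1)$, even on $k$ servers, and no uncoded policy of linear cost does better. For heavy tails, ideal erasure coding cannot lower the minimum cost, but it achieves bounded latency at a bounded total extra cost.
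\end{abstract}

\section{Introduction and Model}

\noindent\textbf{Motivation:}
A job that is split into parallel tasks has to wait for the slowest of them. A scheduler can shorten the wait by restarting slow tasks or by running several copies of them. Both remedies change the amount of server time the job consumes, so we would like to know how small the latency can be for a given cost.

Akta\c{s}, Peng and Soljanin \cite{APS} computed cost and latency when all unfinished tasks are relaunched at one time $\Delta$, possibly along with redundant tasks. For $k$ Pareto tasks of index $\alpha>1$ and no redundancy, their choice of $\Delta$ gives latency of order $k^{1/(2\alpha)}$ \cite[Thm.~3 and Cor.~2]{APS}. The journal version \cite{AS} also relaunches once. Wang, Joshi and Wornell \cite{WJW} replicate the stragglers once, after a given fraction of the tasks has finished. Badita, Parag and Aggarwal \cite{BPA} add replicas at several preset times and give formulas for shifted exponential tasks. Each of these papers analyzes a parametric family of policies. For a general policy, even treating the tasks separately can be strictly suboptimal \cite{WJW14}. We know of no earlier result that locates the tradeoff over all policies for large jobs.

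We do so here, and several of our ingredients are classical. The cheapest way to restart a single task is due to Luby, Sinclair and Zuckerman \cite{LSZ}. Restarts that minimize tail probabilities are studied in \cite{Alt,MW}. Giving a rapidly growing number of copies to a shrinking set of unfinished items is the idea behind the $O(\log^*k)$ round algorithms of parallel computing \cite{GMV,LW}, and $\Omega(\log^*k)$ bounds are known for load balancing \cite{Mac,LW}. The independence of total hazards (Lemma~\ref{lem:red}) is a case of results of Meyer \cite{Meyer} and Norros \cite{Norros}. Our contribution is the full tradeoff in continuous time, with exact coefficients and a lower bound against all adaptive policies.

\head{System Model:}
A job has $k$ tasks. The $j$th copy launched for task $i$ needs time $X_{ij}$, and these times are iid with distribution function $F$. A task ends when one of its copies finishes, and its other copies are then canceled. Launching and canceling are free and instantaneous, and a canceled copy loses its work. The \emph{latency} $T$ is the time at which the last task ends. The \emph{cost} $C$ is the total lifetime of all copies, which is the cost with task cancellation of \cite{APS}.

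A \emph{policy} chooses a plan of future launches and cancellations at time $0$ and after every completion, and follows it until the next completion. The plan is a measurable function of the observed history and an independent random seed $U$. It has finitely many launches in any bounded interval. We consider only policies that finish almost surely. A policy has \emph{width} $d$ if it never runs more than $d$ copies of one task at once, and it uses $n$ \emph{servers} if it never runs more than $n$ copies in total. Width $1$ is relaunch without redundancy. The replicated $(k,c,\Delta)$-system of \cite{APS} has width $c+1$.

An execution time $X$ lies between $\lambda>0$ and $u\le\infty$, and has a density that is positive and real analytic on $[\lambda,u)$. Let $R(t)=-\ln\Pr\{X>t\}$, let $h=R'$ be the hazard rate, and put
\[
m(t)=E[\min\{X,t\}],\qquad \kappa=\inf_{t>\lambda}\frac{m(t)}{F(t)},\qquad \beta=\sup_{t>0}\frac{R(t)}{t}.
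\]
The ratio $m(t)/F(t)$ is the expected cost of a task that is relaunched every $t$ time units. We assume throughout that one of three cases holds.
\begin{enumerate}
\item \emph{Heavy tailed:} $u=\infty$ and $h(t)\to0$. This includes $Pareto(\lambda,\alpha)$, with $\Pr\{X>t\}=(\lambda/t)^\alpha$, for every $\alpha>0$.
\item \emph{Shifted exponential:} $X-\lambda$ is exponential with rate $\mu$.
\item \emph{Truncated:} $u<\infty$ and $\kappa<E[X]$.
\end{enumerate}
(If $u<\infty$ and $\kappa=E[X]$, running every task once is cheapest and takes time at most $u$, so there is no tradeoff to study.) In cases 1 and 3 the infimum $\kappa$ is attained on a finite set $Z\subset(\lambda,u)$, as we check in Section~\ref{sec:analysis}. We choose $\tau\in Z$ to maximize $R(\tau)/\tau$ and set $\gamma=R(\tau)/\tau$. In case 1 the supremum $\beta$ is attained at some $\sigma<\infty$. In case 2 we have $\kappa=\lambda+1/\mu$, and we set $\tau=\sigma=\infty$ and $\gamma=\beta=\mu$.

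\head{Summary of Results:}
No policy has expected cost below $\kappa k$. Suppose the budget is $\kappa k+B$ and the width is $d$, and let $b=\min\{k,\max\{1,B\}\}$. In cases 1 and 2, Theorem~\ref{thm:main} shows that the least expected latency is
\[
\frac1\gamma\ln\frac kb\;+\;\frac{\ln b}{d\beta}\;+\;\lambda\Bigl(\log^*\min\{d,b\}-\log^*\frac Bk\Bigr)^{+}+O(1),
\]
uniformly in $k$, $B$ and $d$. A limit of $n\ge k$ servers replaces $B$ by $\min\{B,n\}$. Only the first term remains for truncated distributions, whose analysis was posed as an open problem in \cite{APS}. The bound is attained by giving all tasks one fixed timetable, with a fallback in case servers run out. For Pareto tasks with $\alpha>1$, Theorem~\ref{thm:r} shows that $r$ relaunches per task give optimal latency $\Theta(k^{1/((r+1)\alpha)})$ for each fixed $r$. Theorem~\ref{thm:code} compares with coding in cases 1 and 3.

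\head{Notation:}
$K$ denotes a positive constant that depends only on $F$ and may change from one occurrence to the next. The same dependence is meant by $O(1)$ unless we say otherwise. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$, and $H_k$ is the $k$th harmonic number. The iterated logarithm is defined by $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*\ln x$ for $x>1$. Replacing $x\ge0$ by $x+1$, $2x$ or $e^x$ raises it by at most $1$. For $a>1$ we put
\[
G_k(a)=\frac{k!\,\Gamma(1-1/a)}{\Gamma(k+1-1/a)}\sim\Gamma(1-1/a)\,k^{1/a}\qquad(k\to\infty).
\]

\section{Latency and Cost Analysis}\label{sec:analysis}

This section reduces an adaptive policy for the job to deterministic rules for single tasks, and then finds the tradeoff for one task.

A \emph{schedule} for one task is a locally finite list of copies. Copy $j$ is launched at time $s_j\ge0$ and canceled at age $\theta_j\in(0,\infty]$, that is, at time $t_j=s_j+\theta_j$, unless the task has ended earlier. Define
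\[
\nu(t)=\#\{j:s_j\le t<t_j\},\qquad \Lambda(t)=\sum_jR\bigl(\min\{(t-s_j)^+,\theta_j\}\bigr).
\]
Both vanish for $t<0$. The task is unfinished at time $t$ with probability $e^{-\Lambda(t)}$, and its expected cost is $\int\nu e^{-\Lambda}$. We call $\Lambda$ the \emph{total hazard}. The schedule is \emph{complete} if $\Lambda(\infty)=\infty$, and its \emph{excess} is then $\int\nu e^{-\Lambda}-\kappa$.

Lemma~\ref{lem:cost} extends the cost bound of \cite{LSZ} to overlapping copies and accounts for the excess copy by copy. It uses the function
\[
g(a)=m(a)-\kappa F(a)\ge0,\qquad 0\le a\le\infty .
\]
We have $g(a)=a$ on $[0,\lambda]$. In case 1, $g'=(1-F)(1-\kappa h)$ is eventually positive, so $g(\infty)>0$. In case 3, $g=E[X]-\kappa>0$ on $[u,\infty]$. In both cases the infimum $\kappa$ is therefore attained, and the set $Z$ of positive zeros of $g$ is a compact subset of $(\lambda,u)$. By analyticity $Z$ is finite and each zero has finite order.

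\begin{lemma}\label{lem:cost}
Every complete schedule has nonnegative excess. Suppose its excess is at most $\epsilon>0$, and put $\xi(t)=\epsilon e^{\Lambda(t)}$. Then
\begin{align}
g(\theta_j)&\le\xi(t_j)&&\text{if }\theta_j<\infty,\label{eq:a}\\
\inf_{a'\ge a}g(a')&\le\xi(s_j+a)&&\text{if }0<a\le\theta_j,\ a<\infty,\label{eq:b}\\
\int_0^tQ(v)\,dv&\le\xi(t),\label{eq:c}\\
\int_t^\infty\nu e^{-\Lambda}&\le\epsilon+\kappa e^{-\Lambda(t)}.\label{eq:d}
\end{align}
Here $Q(v)=\sum h(v-s_i)\,g(v-s_j)$, summed over ordered pairs of distinct copies that are scheduled to run at time $v$.
\end{lemma}

\begin{proof}
Consider any schedule, complete or not. Let $T^{(j)}$ be the completion time when copy $j$ is removed, and let $L_j=\min\{\theta_j,(T^{(j)}-s_j)^+\}$. The execution time $X_j$ of copy $j$ is independent of $L_j$. The copy lives for $\min\{X_j,L_j\}$ and, up to null sets, ends the task exactly when $X_j\le L_j$. Hence the expected cost is $\sum_jE[m(L_j)]$, while $\sum_jE[F(L_j)]=1-e^{-\Lambda(\infty)}$. This gives
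\begin{equation}\label{eq:id}
\int\nu e^{-\Lambda}=\kappa\bigl(1-e^{-\Lambda(\infty)}\bigr)+\sum_jE[g(L_j)].
\end{equation}
So the excess of a complete schedule is $\sum_jE[g(L_j)]\ge0$.

Since $\Pr\{T^{(j)}>v\}\ge e^{-\Lambda(v)}$, we have $\Pr\{L_j\ge a\}\ge e^{-\Lambda(s_j+a)}$ for $a\le\theta_j$. This proves \eqref{eq:a} and \eqref{eq:b}. At a time $v\le t$ with $\Lambda(t)<\infty$, the density of $T^{(j)}$ is at least $e^{-\Lambda(t)}\sum_ih(v-s_i)$, summed over the other copies running at $v$. If $T^{(j)}=v\in[s_j,t_j)$, then $L_j=v-s_j$. Integrating and summing over $j$ proves \eqref{eq:c}. Finally, \eqref{eq:id} for the schedule cut off at $t$ gives $\int_{-\infty}^t\nu e^{-\Lambda}\ge\kappa(1-e^{-\Lambda(t)})$, which implies \eqref{eq:d}.
\end{proof}

Now fix a policy, and let $T_i$ be the time at which task $i$ ends. Let $S_i$ be the schedule that task $i$ would receive if all its execution times were infinite, and let $\nu_i,\Lambda_i$ be the corresponding functions. The schedule $S_i$ is determined by the $\sigma$-field $\mathcal G_i$ generated by $U$ and the execution times of the other tasks. The true run agrees with this imagined run until $T_i$. So, given $\mathcal G_i$, task $i$ simply follows the deterministic schedule $S_i$, which is almost surely complete. In particular,
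\begin{equation}\label{eq:jobcost}
E[C]=\kappa k+\sum_{i=1}^kE[\text{excess of }S_i]\ge\kappa k .
\end{equation}
Equality holds when every task is relaunched every $\tau$ time units. The next lemma, for which we include the short standard proof (cf.\ \cite{Meyer,Norros}), says that a policy cannot change how much total hazard the tasks need.

\begin{lemma}\label{lem:red}
Under any policy, the variables $Y_i=\Lambda_i(T_i)$ are independent unit exponentials, and $Y_i$ is independent of $\mathcal G_i$. Their maximum $M$ satisfies
\[
E[M]=H_k,\qquad E|M-\ln k|\le2,\qquad E[e^{M/a}]=G_k(a)\quad(a>1).
\]
\end{lemma}

\begin{proof}
We have $\Pr\{T_i>t\mid\mathcal G_i\}=e^{-\Lambda_i(t)}$, and the right side is continuous in $t$. So $Y_i$ is a unit exponential given $\mathcal G_i$. Also $T_i\ne T_j$ almost surely for $i\ne j$. Indeed, on $\{T_i=T_j\}$ the time $T_j$ equals its $\mathcal G_i$-measurable value in the imagined run, and $T_i$ has no atoms given $\mathcal G_i$.

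Let $\mathcal F_t$ be generated by $U$ and the history up to time $t$. For $a_i\ge0$, the process
\[
\Pi_i(t)=(1+a_i)^{\mathbf 1\{T_i\le t\}}\exp\bigl(-a_i\Lambda_i(\min\{t,T_i\})\bigr)
\]
is bounded, adapted and of finite variation, and it jumps only at $T_i$. On $\{T_i>t\}$ the history is determined by $\mathcal G_i$, so $Y_i-\Lambda_i(t)$ is a unit exponential given $\mathcal G_i\vee\mathcal F_t$. The identity $\int_0^x(1+a)e^{-(1+a)y}dy+e^{-(1+a)x}=1$ then shows that $\Pi_i$ is a martingale. By integration by parts, a product of bounded finite variation martingales with no common jumps is a martingale. Letting $t\to\infty$ gives $E[\prod_ie^{-a_iY_i}]=\prod_i(1+a_i)^{-1}$, which proves independence.

The formulas for $E[M]$ and $E[e^{M/a}]$ are standard. For $x\ge0$, each of the events $M>\ln k+x$ and $M<\ln k-x$ has probability at most $e^{-x}$, which gives the remaining bound.
\end{proof}

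It remains to find how fast one task can accumulate total hazard with excess $\epsilon$. Lemma~\ref{lem:rigid} is the key step. As long as the survival probability is well above $\epsilon$, no schedule gains more than a constant over relaunching one copy every $\tau$ time units.

\begin{lemma}\label{lem:rigid}
There is $\eta\in(0,1)$, depending only on $F$, such that the following holds. If a complete schedule has excess at most $\epsilon>0$ and $\epsilon e^{\Lambda(t)}\le\eta$ for some $t\ge0$, then
\[
\Lambda(t)\le\gamma t+K\qquad\text{and}\qquad\Lambda(t)-\Lambda(t-\lambda)\le K .
\]
\end{lemma}

\begin{proof}
In case 2, the copies older than $\lambda$ contribute $\int\mu^{-1}\Lambda'e^{-\Lambda}=1/\mu$ to the cost. The first copy to reach age $\lambda$ contributes $\lambda$ before doing so. These amounts add up to $\kappa$. Any other copy that reaches age $\lambda$ by time $t$ adds at least $\lambda e^{-\Lambda(t)}$, which exceeds $\epsilon$ if $\eta<\lambda$. Thus $\Lambda'\le\mu$ on $[0,t]$, and both claims follow.

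In cases 1 and 3, fix $0<\rho\le\lambda$ and $A<u$ with $Z\subset[\lambda+2\rho,A-\rho]$. On $[\lambda,A]$ we have $1/K\le h\le K$. Since the zeros of $g$ have finite order, there is $p\ge1$ with
\begin{equation}\label{eq:growth}
g(a)\ge\dist(a,Z)^p/K\ \text{ for }a\in[\lambda,A],\qquad
\int_{a}^{a'}g\ge(a'-a)^{p+1}/K\ \text{ for }0\le a\le a'\le A .
\end{equation}
Moreover $\inf_{a\ge A}g(a)>0$. For small $\eta$, \eqref{eq:b} therefore shows that no copy reaches age $A$ by time $t$.

\emph{Copies running at time $t$.} They were launched after $t-A$. For $a\le A$ we have $R(a)\le KR(\min\{a,\lambda+\rho\})$. Their contribution to $\Lambda(t)$ is thus at most
\[
K\int_{t-A}^t\sum_{i\in\mathcal Y(v)}h(v-s_i)\,dv,
\]
where $\mathcal Y(v)$ is the set of copies that run at time $v$ with age in $[\lambda,\lambda+\rho]$. The integrand is at most $K$ if $|\mathcal Y(v)|\le1$. Otherwise it is at most $KQ(v)$, because $g\ge1/K$ on $[\lambda,\lambda+\rho]$. By \eqref{eq:c}, these copies contribute at most $K$.

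\emph{Copies canceled by time $t$.} Only those with $\theta_j>\lambda$ contribute. Number them so that $t_1\le\dots\le t_N\le t$, and write $\xi_j=\xi(t_j)\le\eta$. By \eqref{eq:a} and \eqref{eq:growth},
\[
\dist(\theta_j,Z)\le K\xi_j^{1/p}.
\]
For small $\eta$ this gives $\theta_j\ge\lambda+\rho$. For $j<N$, let $o_j=(t_j-s_{j+1})^+$ and $o=\min\{o_j,\rho\}$. Copies $j$ and $j+1$ both run during $[t_j-o,t_j)$. In this interval the age of copy $j$ lies in $[\lambda,A]$, and the age of copy $j+1$ sweeps a subinterval of $[0,A]$ of length $o$. So \eqref{eq:c} and \eqref{eq:growth} give $o^{p+1}\le K\xi_j$. For small $\eta$ this forces $o<\rho$, and hence
\[
o_j=o\le K\xi_j^{1/(p+1)} .
\]
Since $o_j<\lambda$, copy $j+1$ accumulates all its hazard between $t_j$ and $t_{j+1}$. Therefore $\xi_{j+1}\ge e^{R(\lambda+\rho)}\xi_j$. Summing a geometric series gives
\[
\sum_{j\le N}\dist(\theta_j,Z)+\sum_{j<N}o_j\le K .
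\]
The function $R(a)-\gamma a$ is Lipschitz on $[0,A]$ and nonpositive on $Z$. Also $\theta_1\le t_1$ and $\theta_{j+1}\le t_{j+1}-t_j+o_j$. Consequently
\[
\sum_jR(\theta_j)\le\gamma\sum_j\theta_j+K\le\gamma t+K,
\]
which proves the first claim. Finally, $t_{j+1}-t_j\ge\theta_{j+1}-o_j>\lambda$. So at most one of these copies is canceled in $(t-\lambda,t]$, and it contributes at most $R(A)$. Together with the bound for the running copies, this proves the second claim.
\end{proof}

Theorem~\ref{thm:one} gives the least time needed to reach total hazard $y$. For $y,\epsilon\ge0$, put $\ell=\ln^+(1/\epsilon)\in[0,\infty]$ and
\begin{equation}\label{eq:psi}
\Psi_d(y,\epsilon)=\frac{\min\{y,\ell\}}{\gamma}+\frac{(y-\ell)^+}{d\beta}
+\lambda\Bigl(\log^*\min\{d,(y-\ell)^+\}-\log^*\epsilon\Bigr)^+ .
\end{equation}
In case 3, $\Psi_d$ is defined to be the first term alone. The function is nondecreasing in $y$. We have $|\log^*x-\log^*x'|\le1+|x-x'|$, and $\log^*\epsilon$ is within $1$ of $\log^*\ln^+\epsilon$. Hence
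\begin{equation}\label{eq:lip}
|\Psi_d(y,\epsilon)-\Psi_d(y',\epsilon')|\le K\bigl(1+|y-y'|+|\ln(\epsilon/\epsilon')|\bigr),
\end{equation}
where the last term is omitted if $\epsilon=\epsilon'=0$. To handle a limit on servers we also use the discounted cost
\[
W=\int_0^\infty\frac{\nu(v)e^{-\Lambda(v)}}{(1+v)^2}\,dv .
\]

\begin{theorem}\label{thm:one}
Let $1\le d\le\infty$. In cases 1--3 the following hold, where $t\ge0$ ranges over all times with $\Lambda(t)<\infty$.
\begin{enumerate}
\item[(a)] Suppose a complete schedule of width $d$ has excess at most $\epsilon>0$, or has $W\le\epsilon$ with $\epsilon\ge1$. Then $t\ge\Psi_d(\Lambda(t),\epsilon)-K$.
\item[(b)] For every $\epsilon\ge0$, some complete schedule of width $d$ has excess at most $\epsilon$ and satisfies $t\le\Psi_d(\Lambda(t),\epsilon)+K$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $y=\Lambda(t)$ and $\ell_0=\ln^+(\eta/\epsilon)$, so that $\ell-K\le\ell_0\le\ell$. Under the hypothesis on $W$ we have $\ell_0=\ell=0$. If $y<\ell_0$, then $\Psi_d(y,\epsilon)=y/\gamma$ and Lemma~\ref{lem:rigid} gives the claim.

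Otherwise, let $s\in[0,t]$ be the first time with $\Lambda(s)=\ell_0$. Then
\begin{equation}\label{eq:t1}
s\ge\ell/\gamma-K,\qquad\Lambda(s-\lambda)\ge\ell_0-K .
\end{equation}
This follows from Lemma~\ref{lem:rigid} if $\ell_0>0$, and is trivial if $\ell_0=0$. It finishes the proof in case 3.

In cases 1 and 2, $h$ is bounded. A copy with positive hazard rate at time $v$ was already running at $v-\lambda$, so $\Lambda'(v)\le K\nu(v-\lambda)$. The numbers $y_i=\Lambda(s+i\lambda)-\ell_0$ thus satisfy $y_0=0$ and
\[
y_{i+1}\le K\int_{s-\lambda}^{s+i\lambda}\nu\le Ke^{y_i+\ell_0}\int_{s-\lambda}^{s+i\lambda}\nu e^{-\Lambda}.
\]
Note that $\epsilon=\max\{1,\epsilon\}e^{-\ell}$. If the excess is at most $\epsilon$, then \eqref{eq:d} and \eqref{eq:t1} bound the last integral by $K\max\{1,\epsilon\}e^{-\ell_0}$. Under the hypothesis on $W$ we have $s=\ell_0=0$, and the integral is at most $(1+i\lambda)^2\epsilon$. Either way,
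\[
y_{i+1}\le P(i+1)^2e^{y_i},\qquad\text{where }P=K\max\{1,\epsilon\}\ge3 .
\]
Put $v_i=y_i+P(i+1)$. With $q=P(i+1)\ge3$ we get $v_{i+1}\le(q^2+2q)e^{y_i}\le e^{q+y_i}=e^{v_i}$. Since $v_0=P$, it follows that $\log^*y_i\le i+\log^*\epsilon+K$.

Let $z=y-\ell_0\ge(y-\ell)^+$, and choose $s'\in[s,t]$ with $\Lambda(s')=\ell_0+\min\{d,z\}$. For $i=\lceil(s'-s)/\lambda\rceil$ we have $\min\{d,z\}\le y_i$, so
\begin{equation}\label{eq:t2}
s'-s\ge\lambda\bigl(\log^*\min\{d,z\}-\log^*\epsilon\bigr)^+-K .
\end{equation}

Suppose $d<\infty$. A copy that is launched after $s'$ and runs for time $v$ adds $R(v)\le\beta v$ to $\Lambda$. A copy already running at $s'$ adds at most $\beta v+\int(h-\beta)^+\le\beta v+K$ in a further time $v$. There are at most $d$ copies of the second kind, and the total running time in $[s',t]$ is at most $d(t-s')$. Hence $z-d\le\Lambda(t)-\Lambda(s')\le d\beta(t-s')+dK$, which gives
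\begin{equation}\label{eq:t3}
t-s'\ge\frac{z}{d\beta}-K .
\end{equation}
This is trivial for $d=\infty$. Adding \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $J\ge\ln74$ be a constant to be fixed below. The \emph{timetable} has three phases.

\emph{Phase 1.} Run one copy and relaunch it every $\tau$ time units. Stop at the first relaunch instant with $\Lambda\ge\ell+J$. In case 2, run one copy until $\Lambda=\ell+J$. This phase has expected cost at most $\kappa$, and $\Lambda(t)\ge\gamma t-K$ throughout it. If $\epsilon=0$, it never ends and we are done. In case 3, follow it by one copy that is never canceled. That copy adds at most $u$ to the time and at most $ue^{-\ell-J}$ to the expected cost, which is at most $\epsilon$ if $J\ge\ln u$. So assume from now on that $\epsilon>0$ and that case 1 or 2 holds.

\emph{Phase 2.} Define
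\[
x_0=\lceil36\max\{1,\epsilon\}\rceil,\qquad x_{i+1}=\lceil e^{\sqrt{x_i}}\rceil\ge2x_i,\qquad I=\inf\{i:x_i\ge d\}.
\]
In round $i<I$, launch $x_i$ copies and cancel them at age $\lambda+\delta_i$, where $R(\lambda+\delta_i)=2/\sqrt{x_i}$. The round adds $2\sqrt{x_i}$ to $\Lambda$. Since $h$ is positive and continuous on $[\lambda,\infty)$, we have $\delta_i\le K/\sqrt{x_i}$ and $\sum_i\delta_i\le K$.

\emph{Phase 3.} If $I<\infty$, run $d$ copies and relaunch all of them every $\sigma$ time units. We call this whole phase round $I$.

Let $p_i$ be the probability that the task reaches round $i$. Then
\begin{equation}\label{eq:p}
p_0\le e^{-\ell-J},\qquad p_i\le p_0e^{-2\sqrt{x_{i-1}}}\le4p_0/x_i^2\quad(1\le i\le I).
\end{equation}
Once reached, round $i$ has expected cost at most $Kx_i$. For round $I$ this holds because its expected cost is at most $d\,m(\sigma)/F(\sigma)$. The excess is therefore at most
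\[
Kp_0\Bigl(x_0+\sum_{i\ge1}4/x_i\Bigr)\le Ke^{-J}e^{-\ell}\max\{1,\epsilon\}=Ke^{-J}\epsilon ,
\]
with $K$ independent of $J$. Fix $J$ so that this is at most $\epsilon$.

Now let $y=\Lambda(t)$. Up to time $t$, phase 1 has taken at most $\min\{y,\ell\}/\gamma+K$. Time $v$ in phase 3 adds at least $d\beta(v-K)$ to $\Lambda$, so that phase has taken at most $(y-\ell)^+/(d\beta)+K$.

For phase 2, put $w_i=\sqrt{x_i}/4\ge3/2$. Then $w_{i+1}\ge e^{2w_i}/4\ge e^{w_i}$ and $w_0\ge\ln\epsilon$, so $\log^*w_i\ge i+\log^*\epsilon-1$. If $j\ge1$ rounds of phase 2 are over by time $t$, then $w_{j-1}\le\min\{d,y-\ell\}$. Hence
\[
j\le\log^*\min\{d,y-\ell\}-\log^*\epsilon+2 .
\]
Phase 2 has taken at most $(j+1)\lambda+\sum_i\delta_i$, which is at most the last term of \eqref{eq:psi} plus $K$. This also holds for $j=0$. Adding the three phases proves (b).
\end{proof}

\section{Straggler Relaunch}

We now return to the job of $k$ tasks. Lemma~\ref{lem:red} already shows why a bounded number of attempts cannot remove a power tail. Suppose a policy launches at most $q$ copies of each $Pareto(\lambda,\alpha)$ task. Then $M\le q\alpha\ln(T/\lambda)$, so $E[T]\ge\lambda k^{1/(q\alpha)}$ by Jensen's inequality. This applies to the uncoded policies of \cite{APS,AS,WJW,BPA} whenever the number of replicas is fixed.

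\head{No redundancy with relaunch:}
Theorem~\ref{thm:r} measures the value of each additional relaunch when cost is ignored. It allows the relaunch times to differ between tasks and to depend on the history.

\begin{theorem}\label{thm:r}
Let $X\sim Pareto(\lambda,\alpha)$. Let $T^*_r$ be the infimum of $E[T]$ over policies of width $1$ that launch at most $r+1$ copies of each task. For $\alpha>1$ and finite $r\ge0$,
\[
(r+1)\lambda\bigl(G_k((r+1)\alpha)-1\bigr)\le T_r^*\le(r+1)\lambda\,G_k(\alpha)^{1/(r+1)} .
\]
For every $\alpha>0$,
\[
\frac{e\lambda}{\alpha}H_k\le T^*_\infty\le\frac{e\lambda}{\alpha}H_k+\lambda .
\]
\end{theorem}

\begin{proof}
The lifetimes of the copies of one task sum to at most $T$, and $R(a)\le\alpha\ln(1+a/\lambda)$. By concavity,
\[
M\le(r+1)\alpha\ln\Bigl(1+\frac{T}{(r+1)\lambda}\Bigr).
\]
Solving for $T$ and applying Lemma~\ref{lem:red} gives the first lower bound.

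For the upper bound, relaunch the unfinished tasks at times $\Delta,2\Delta,\dots,r\Delta$, where $\Delta=\lambda G_k(\alpha)^{1/(r+1)}\ge\lambda$. A task that is unfinished at $r\Delta$ has $Y_i=rR(\Delta)+R(T_i-r\Delta)$. Thus $T\le r\Delta+\lambda(\lambda/\Delta)^re^{M/\alpha}$, and the right side has mean $(r+1)\Delta$.

For Pareto tasks, $\beta=\alpha/(e\lambda)$ and $\sigma=e\lambda$. Every policy of width $1$ has $M\le\beta T$, so $E[T]\ge H_k/\beta$. On $[0,e\lambda]$ we have $R(a)\ge\beta(a-\lambda)$. Relaunching every $e\lambda$ time units therefore gives $\Lambda(t)\ge\beta(t-\lambda)$ and $T\le M/\beta+\lambda$.
\end{proof}

For $r=1$, this $\Delta$ is the relaunch time $\Delta^*$ of \cite[Cor.~2]{APS}. When $\alpha=2$, the ratio of our two bounds tends to $\Gamma(1/2)^{1/2}/\Gamma(3/4)<1.09$. For such tasks, then, better timing of a single relaunch gains little in large jobs, while further relaunches change the order of growth.

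\head{Redundancy with relaunch:}
Our main result adds replicas and a budget. Let $T^*(k,B,d,n)$ be the infimum of $E[T]$ over all policies of width $d$ on $n$ servers with $E[C]\le\kappa k+B$. By \eqref{eq:jobcost}, the range $B\ge0$ covers every feasible budget.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $0\le B<\infty$, $1\le d\le\infty$ and $k\le n\le\infty$. Put $D=\min\{B,n\}$ and $b=\min\{k,\max\{1,D\}\}$. In the heavy tailed and shifted exponential cases,
\begin{equation}\label{eq:main}
T^*(k,B,d,n)=\frac1\gamma\ln\frac kb+\frac{\ln b}{d\beta}+\lambda\Bigl(\log^*\min\{d,b\}-\log^*\frac Dk\Bigr)^++O(1).
\end{equation}
In the truncated case, $T^*(k,B,d,n)=\gamma^{-1}\ln(k/b)+O(1)$. The $O(1)$ terms are bounded by a constant that depends only on $F$.
\end{theorem}

\begin{proof}
Let $\bar\epsilon=D/k$. For $y=\ln k$ and $\epsilon=\bar\epsilon$ we have $\min\{y,\ell\}=\ln(k/b)$ and $(y-\ell)^+=\ln b$. Also $\log^*\min\{d,\ln b\}$ is within $1$ of $\log^*\min\{d,b\}$. It therefore suffices to prove $T^*=\Psi_d(\ln k,\bar\epsilon)+O(1)$.

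\emph{Lower bound.} We may assume $B\ge1$, since raising $B$ to $1$ does not change the claimed formula and cannot increase $T^*$. Fix a feasible policy. If $B\le n$, let $\epsilon_i$ be the excess of $S_i$. If $B>n$, let $\epsilon_i$ be the discounted cost $W$ of $S_i$, and note that $\bar\epsilon\ge1$. In both situations $\epsilon_i$ is $\mathcal G_i$-measurable and
\[
\sum_iE[\epsilon_i]\le D=k\bar\epsilon .
\]
In the first situation this is \eqref{eq:jobcost}. In the second it holds because $\sum_iE[\nu_i(v)e^{-\Lambda_i(v)}]$ is the expected number of copies running at time $v$, which is at most $n$.

Let $\iota$ be the task with $Y_\iota=M$, and let $\epsilon^*=\max\{\bar\epsilon,\epsilon_\iota\}$. Theorem~\ref{thm:one}(a) applies to every realization of $S_\iota$. With \eqref{eq:lip} it gives
\begin{equation}\label{eq:path}
T\ge T_\iota\ge\Psi_d(M,\epsilon^*)-K\ge\Psi_d(\ln k,\bar\epsilon)-K\bigl(1+|M-\ln k|+\ln(\epsilon^*/\bar\epsilon)\bigr).
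\end{equation}
It remains to show that the policy cannot steer much of its budget to task $\iota$. Define
\[
V=\sum_{i=1}^k\frac{\epsilon_i}{\bar\epsilon}\min\{1,e^{2Y_i}/k^2\}.
\]
By Lemma~\ref{lem:red}, $Y_i$ is independent of $\epsilon_i$ and $E[\min\{1,e^{2Y_i}/k^2\}]\le2/k$. Hence $E[V]\le2$. The term $i=\iota$ shows that $\epsilon_\iota/\bar\epsilon\le Ve^{2|M-\ln k|}$, so
\[
\ln(\epsilon^*/\bar\epsilon)\le V+2|M-\ln k| .
\]
Taking expectations in \eqref{eq:path} gives $E[T]\ge\Psi_d(\ln k,\bar\epsilon)-K$.

\emph{Upper bound.} We may assume $d\le k$, since replacing $d$ by $\min\{d,k\}$ changes \eqref{eq:main} by at most $(\ln k)/(k\beta)$. Give every task the timetable of Theorem~\ref{thm:one}(b) with $\epsilon=\bar\epsilon$. Then $E[C]\le\kappa k+D$ and $T\le\Psi_d(M,\bar\epsilon)+K$. By \eqref{eq:lip} and Lemma~\ref{lem:red}, $E[T]\le\Psi_d(\ln k,\bar\epsilon)+K$.

We must still respect the server limit when $n<\infty$. Phase 1 uses at most $k$ servers, and so does the whole timetable in case 3 or when $\bar\epsilon=0$. Otherwise, round $i\le I$ needs at most $x_iN_i$ servers, where the number $N_i$ of tasks that reach it is $Binomial(k,p_i)$. We have $x_0\le37n/k$ and $e^J\ge74$. So by \eqref{eq:p}, $x_iN_i$ has mean at most $n/2$ and variance at most $Kn^2/k$. Chebyshev's inequality gives $\Pr\{x_iN_i>n\}\le K/k$. Since $I\le1+\log_2k$, the probability that some round needs more than $n$ servers is at most $K\ln(2k)/k$.

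At the start of the first such round, switch all unfinished tasks to the timetable with $\epsilon=0$. No copy is running at that moment. Each of these tasks then has remaining expected cost $\kappa$, which is the minimum by Lemma~\ref{lem:cost}. So the switch does not raise $E[C]$. After the switch, the job ends in expected time at most $H_k/\gamma+K$. The expected latency thus grows by at most $K\ln^2(2k)/k=O(1)$.
\end{proof}

Each term of \eqref{eq:main} corresponds to one phase of the timetable. The job first relaunches at the cheapest age until about $b$ tasks remain. It then widens the remaining tasks in rounds of length close to $\lambda$. Once the width limit is reached, it relaunches at the age that maximizes the hazard per unit time. Corollary~\ref{cor} spells out the result for Pareto tasks.

\begin{corollary}\label{cor}
Let $X\sim Pareto(\lambda,\alpha)$ with $\alpha>0$, and let $n\ge k$. Let $\chi>1$ solve $(\alpha-1)\chi+\chi^{1-\alpha}=\alpha^2$, or $\chi-\ln\chi=2$ if $\alpha=1$. Then
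\[
\tau=\lambda\chi,\qquad\kappa=\frac{\lambda\chi}{\alpha}<E[X],\qquad\gamma=\frac{\alpha\ln\chi}{\lambda\chi}.
\]
For fixed $0<a<1$ and $\delta>0$, and with $O(1)$ now also depending on $a$ or $\delta$,
\begin{align*}
T^*(k,0,d,n)&=\gamma^{-1}\ln k+O(1),\\
T^*(k,k^a,\infty,n)&=(1-a)\gamma^{-1}\ln k+\lambda\log^*k+O(1),\\
T^*(k,\delta k,d,n)&=\frac{e\lambda}{d\alpha}\ln k+\lambda\log^*\min\{d,k\}+O(1).
\end{align*}
In particular, $T^*(k,\delta k,\infty,n)=\lambda\log^*k+O(1)$.
\end{corollary}

\begin{proof}
At a point $\tau\in Z$ we have $g'(\tau)=0$, which means $\kappa=\tau/\alpha$. For $t\ge\lambda$ we have $m(t)=(\alpha\lambda-t(\lambda/t)^\alpha)/(\alpha-1)$, or $m(t)=\lambda+\lambda\ln(t/\lambda)$ if $\alpha=1$. Substituting into $g(\tau)=0$ gives the equation for $\chi=\tau/\lambda$. Its left side is strictly monotone on $(1,\infty)$, so the root is unique. The inequality $\kappa<E[X]$ is $g(\infty)>0$. The rest is Theorem~\ref{thm:main}.
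\end{proof}

Take $\alpha=2$ as an example. Then $\chi=2+\sqrt3$, $\kappa\approx1.866\lambda$ and $1/\gamma\approx1.417\lambda$. A single relaunch at $\Delta^*$ has latency of order $k^{1/4}$. Its cost per task is $m(\Delta^*)+\Pr\{X>\Delta^*\}E[X]$, which tends to the baseline $2\lambda$ as $k$ grows. The timetable with $B=0.03\lambda k$ and no width limit costs less than $1.9\lambda$ per task. It needs only $k$ servers and has latency $\lambda\log^*k+O(1)$.

Finally, we turn to the coded systems considered in \cite[Thm.~4]{APS}. Suppose that any $k$ finished coded tasks complete the job, and that servers and coded tasks are unlimited. Each launch again takes an independent time with distribution $F$. Theorem~\ref{thm:code} shows that coding leaves the minimum cost unchanged, but removes the growth of latency in Theorem~\ref{thm:main} once $B$ exceeds a constant.

\begin{theorem}\label{thm:code}
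In the heavy tailed and truncated cases, every coded policy has $E[C]\ge\kappa k$. Some coded policy has $E[C]\le\kappa k+O(1)$ and $E[T]=O(1)$.
\end{theorem}

\begin{proof}
Let $L_j$ be the lifetime that the $j$th launch would have if its execution time $X_j$ were infinite, with $L_j=0$ if there is no $j$th launch. It is independent of $X_j$, and exactly $k$ launches finish. As in \eqref{eq:id},
\[
E[C]=\kappa k+\sum_jE[g(L_j)]\ge\kappa k .
\]

For the second claim, fix $A\in(\tau,u)$ and launch $N=\lceil k/F(\tau)\rceil>k$ coded tasks at time $0$. If the job is unfinished at time $A$, cancel them. Then use one server for each missing result, and relaunch on it every $\tau$ time units until it delivers. These later launches have $L_j\in\{0,\tau\}$, so $g(L_j)=0$.

For each of the first $N$ launches, $L_j=\min\{A,X'\}$, where $X'$ is the $k$th smallest of the other $N-1$ execution times. We have $g(\tau)=g'(\tau)=0$ and $F'(\tau)>0$. Hence $g(\min\{A,a\})\le K(F(a)-F(\tau))^2$ for all $a\ge\lambda$. The variable $F(X')$ is $Beta(k,N-k)$. Its mean $k/N$ is within $1/N$ of $F(\tau)$, and its variance is at most $1/N$. So $E[g(L_j)]\le K/N$, and $E[C]\le\kappa k+K$.

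Since $F(A)>F(\tau)$, Chebyshev's inequality shows that the job is unfinished at time $A$ with probability at most $K/k$. Therefore $E[T]\le A+(K/k)(H_k/\gamma+K)=O(1)$.
\end{proof}

\section{Open Problems}

We have not optimized the additive constant in Theorem~\ref{thm:main}, and at practical job sizes it can outweigh the $\log^*$ term. Explicit small constants, like the one in the second part of Theorem~\ref{thm:r}, would make the formula more useful for design. The exact leading constant for a fixed number $r\ge1$ of adaptive relaunches is also open. So is the coded tradeoff when the extra budget is smaller than the constant in Theorem~\ref{thm:code}.

The timetable requires knowledge of $F$, and our lower bound relies on independent execution times. It would be useful to know how the tradeoff changes when $F$ must be learned while the job runs, when there are fewer servers than tasks, or when copies slow each other down by sharing machines.

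\begin{thebibliography}{99}

\bibitem{APS}
{\sc Akta\c{s}, M.~F., Peng, P., and Soljanin, E.}
Straggler mitigation by delayed relaunch of tasks.
In {\em IFIP WG 7.3 Performance} (2017). arXiv:1710.00414.

\bibitem{AS}
{\sc Akta\c{s}, M.~F., and Soljanin, E.}
Straggler mitigation at scale.
{\em IEEE/ACM Transactions on Networking 27} (2019). arXiv:1906.10664.

\bibitem{Alt}
{\sc Alt, H., Guibas, L., Mehlhorn, K., Karp, R., and Wigderson, A.}
A method for obtaining randomized algorithms with small tail probabilities.
{\em Algorithmica 16} (1996), 543--547.

\bibitem{BPA}
{\sc Badita, A., Parag, P., and Aggarwal, V.}
Optimal server selection for straggler mitigation.
{\em IEEE/ACM Transactions on Networking 28} (2020). arXiv:1911.05918.

\bibitem{GMV}
{\sc Gil, J., Matias, Y., and Vishkin, U.}
Towards a theory of nearly constant time parallel algorithms.
In {\em FOCS} (1991), pp.~698--710.

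\bibitem{LW}
{\sc Lenzen, C., and Wattenhofer, R.}
Tight bounds for parallel randomized load balancing.
In {\em STOC} (2011). arXiv:1102.5425.

\bibitem{LSZ}
{\sc Luby, M., Sinclair, A., and Zuckerman, D.}
Optimal speedup of Las Vegas algorithms.
{\em Information Processing Letters 47} (1993), 173--180.

\bibitem{Mac}
{\sc MacKenzie, P.~D.}
Load balancing requires $\Omega(\log^*n)$ expected time.
In {\em SODA} (1992), pp.~94--99.

\bibitem{Meyer}
{\sc Meyer, P.-A.}
D\'emonstration simplifi\'ee d'un th\'eor\`eme de Knight.
In {\em S\'eminaire de Probabilit\'es V}, Lecture Notes in Mathematics 191 (1971), pp.~191--195.

\bibitem{MW}
{\sc van Moorsel, A., and Wolter, K.}
Making deadlines through restart.
In {\em 12th GI/ITG Conference MMB} (2004), pp.~155--160.

\bibitem{Norros}
{\sc Norros, I.}
A compensator representation of multivariate life length distributions, with applications.
{\em Scandinavian Journal of Statistics 13} (1986), 99--112.

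\bibitem{WJW14}
{\sc Wang, D., Joshi, G., and Wornell, G.}
Efficient task replication for fast response times in parallel computation.
arXiv:1404.1328 (2014).

\bibitem{WJW}
{\sc Wang, D., Joshi, G., and Wornell, G.}
Efficient straggler replication in large-scale parallel computing.
{\em ACM Transactions on Modeling and Performance Evaluation of Computing Systems 4} (2019). arXiv:1503.03128.

\end{thebibliography}
\end{document}
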